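\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SN}{\tilde{\mathbf{S}}}
\newcommand{\SC}{\overline{\mathbf{S}}}
\newcommand{\error}{\mathit{error}}
\newcommand{\seq}[1]{\langle #1\rangle}

\title{Bounding the Error of Differentially Private Histograms\\
One Count at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the accuracy theorem of Hay, Rastogi,
Miklau and Suciu for unattributed histograms. The theorem says that if $n$
sorted counts take $d$ distinct values, then adding Laplace noise and passing to
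the closest sorted sequence gives squared error $O(d\log^3 n/\epsilon^2)$. We
split a sorted fit into its negative and positive parts and deduce that the
$m$th count in a run of equal counts costs at most $2/(m\epsilon^2)$. This
proves the theorem in its known sharp form, with harmonic numbers in place of
cubed logarithms. The proof needs no formula for the estimator and no tail
bound, martingale or random walk identity.
\end{abstract}

\section{Introduction}

A histogram can be released under differential privacy by adding independent
noise to each count~\cite{dwork}. The total squared error is then proportional
to the number of counts. Hay et al.~\cite{hay} showed that one can do far better
when only the multiset of counts matters, as it does for the degree sequence of
a graph. The counts are sorted, noise is added, and the result is replaced by
the closest sorted sequence.

Consider a network in which a thousand people each have three friends. Their
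counts form a run of a thousand equal values. A sorted sequence cannot follow
the oscillations of the noise along this run, so most of that noise should
disappear. Theorem~2 of~\cite{hay} makes this precise: for runs of lengths
$n_1,\dots,n_d$ and privacy parameter $\epsilon$, the expected squared error is
at most
\begin{equation}\label{eq:hay}
\sum_{r=1}^d\frac{c_1\log^3 n_r+c_2}{\epsilon^2},
\end{equation}
with absolute constants $c_1,c_2$. This is the main accuracy theorem of that
paper and our subject here. (Its Theorems~1 and~3 are formulas for least squares
solutions, and its Theorem~4 applies the Gauss--Markov theorem to a different
query.)

The difficulty is that the closest sorted sequence is a nonlinear function of
the noise. The original proof and the shorter ones now
available~\cite{cgs,sgp} describe this function explicitly in terms of partial
sums, and then invoke a theorem on the fluctuations of those sums. We show that
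both steps can be avoided.

\paragraph{Overview of Approach}
We work only with the optimal \emph{value} of the least squares problem. The
\emph{gain} of a vector is its squared length minus its squared distance from
the sorted vectors. The proof has three steps.

First, by a standard argument, the error is at most the total gain of the noise
on the individual runs.

Second, we center the noise on a run so that it sums to zero. Its best sorted
fit then starts at or below zero and ends at or above zero. So the negative part
of the fit makes no use of the last entry, and the positive part makes no use of
the first. By symmetry, losing the first entry is the same as losing the last.
Thus \emph{one entry of the centered noise can be deleted with no loss of
expected gain}.

Third, we undo the centering. On a run of length $m$ with noise variance
$\sigma^2$ this costs $\sigma^2/m$, and induction on $m$ finishes the proof.

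\paragraph{Contributions}
Our contribution is the induction in the second and third steps, which we have
not seen applied to this problem. The complete proof
(Appendix~\ref{app:main}) takes about a page and quotes no other result. It
gives \eqref{eq:hay} with $c_1=2$ and $c_2=4$, by way of a stronger bound that
cannot be improved. The stronger bound is not new: it is due to Soloff,
Guntuboyina and Pitman~\cite{sgp}. The idea of deleting an entry from either end
is adapted from Dyson's argument for the expected maximum of a random
walk~\cite{kac}. Section~\ref{sec:related} gives fuller credit.

\section{Background}

In this section we fix notation and recall the estimator of~\cite{hay}. For
$x\in\R^m$ we write $x[i]$ for the $i$th entry and $x[i,j]$ for
$\seq{x[i],\dots,x[j]}$. A vector is \emph{sorted} if
$x[1]\le\dots\le x[m]$. Sums and non-negative multiples of sorted vectors are
sorted. We write $x\cdot u$ for the inner product, $\|x\|$ for the Euclidean
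norm, and $H_m=1+\frac12+\dots+\frac1m$. Logarithms are natural.
Appendix~\ref{app:notation} collects the remaining symbols.

\subsection{Differential Privacy}

Let $s\in\R^n$ list the true counts of a histogram in sorted order. The Laplace
mechanism $\SN$ releases
\[
\tilde s=s+z,
\]
where the entries of $z$ are independent Laplace variables of scale
$1/\epsilon$. This release is $\epsilon$-differentially
private~\cite{dwork,hay}. Our concern is accuracy, and all we use is that the
entries of $z$ are i.i.d.\ with mean zero and variance $\sigma^2=2/\epsilon^2$.

\subsection{Constrained Inference}

The sorted vectors form a closed convex set, so exactly one of them is closest
to $\tilde s$.

\begin{definition}[Inferred answer]
The estimator $\SC$ returns the sorted vector $\bar s$ that minimizes
$\|\tilde s-\bar s\|$.
\end{definition}

\begin{definition}[Error]
We put $\error(\SN)=\E\|\tilde s-s\|^2$ and $\error(\SC)=\E\|\bar s-s\|^2$.
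\end{definition}

A \emph{run} is a maximal interval of positions on which $s$ is constant. There
is one run for each of the $d$ distinct values in $s$. We write $n_r$ for the
length of the $r$th run, and $x^{(r)}$ for the restriction of $x\in\R^n$ to it.

\begin{example}
The sequence $s=\seq{3,3,3,8}$ has runs of lengths $3$ and $1$. If
$\tilde s=\seq{5,1,4,7}$, then $\bar s=\seq{3,3,4,7}$, and inference lowers the
squared error from $10$ to $2$.
\end{example}

\section{Unattributed Histograms}

We first state two deterministic facts about sorted fits, and then apply them to
random noise. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Constrained Inference: the Gain of a Sorted Fit}

For $x,u\in\R^m$, the advantage of $u$ over the zero vector as a fit to $x$ is
\begin{equation}\label{eq:g}
g(x,u)=\|x\|^2-\|x-u\|^2=\sum_{i=1}^m u[i]\,\bigl(2x[i]-u[i]\bigr).
\end{equation}
A position where $u$ is zero contributes nothing to this sum.

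\begin{definition}[Gain]
The gain $G(x)$ is the maximum of $g(x,u)$ over sorted $u$. We write $G^-(x)$
for the maximum over sorted $u\le0$, and $G^+(x)$ for the maximum over sorted
$u\ge0$.
\end{definition}

Each of these is $\|x\|^2$ minus the squared distance from $x$ to a closed set
containing $0$. So the maxima are attained, are continuous in $x$, and lie in
$[0,\|x\|^2]$. In particular, all expectations below are finite.

The first fact is the standard reduction to single runs.

\begin{proposition}\label{prop:runs}
For every noise vector $z$, we have
$\|\bar s-s\|^2\le\sum_{r=1}^d G(z^{(r)})$.
\end{proposition}

The second says that fits of opposite signs can be merged, and that the fit to a
centered vector can be split into two shorter fits of opposite signs.

\begin{proposition}\label{prop:split}
(i) For every $x$, we have $G^-(x)+G^+(x)\le G(x)$.
(ii) If $m\ge2$ and the entries of $w\in\R^m$ sum to zero, then
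\[
G(w)\le G^-(w[1,m-1])+G^+(w[2,m]).
\]
\end{proposition}

\subsection{Utility Analysis: the Expected Gain of Noise}

When $w$ is centered noise, $w[2,m]$ and $w[1,m-1]$ have the same distribution.
Splitting and then merging therefore gives $\E\,G(w)\le\E\,G(w[1,m-1])$. A small
case shows how this works.

\begin{example}
Let $w$ be a random rotation of $\seq{-6,2,4}$.
\[
\begin{array}{cc|ccc|c}
w&\text{best sorted fit}&G(w)&G^-(w[1,2])&G^+(w[2,3])&G(w[1,2])\\ \hline
\seq{-6,2,4}&\seq{-6,2,4}&56&36&20&40\\
\seq{2,4,-6}&\seq{0,0,0}&0&0&0&20\\
\seq{4,-6,2}&\seq{-1,-1,2}&6&2&4&2\\ \hline
\text{total}&&62&38&24&62
\end{array}
\]
Deleting the last entry changes the gain in every row. But the $G^-$ term stays
in its row and the $G^+$ term merely moves to the next row, cyclically. Nothing
is lost in total.
\end{example}

Accounting for the centering turns this observation into a recurrence, with the
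following solution.

\begin{proposition}\label{prop:noise}
If $x\in\R^m$ has i.i.d.\ entries with mean zero and variance $\sigma^2$, then
$\E\,G(x)\le\sigma^2H_m$.
\end{proposition}

Propositions~\ref{prop:runs} and~\ref{prop:noise} give the theorem.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ and every sorted $s$ with run lengths $n_1,\dots,n_d$,
\[
\error(\SC)\le\frac{2}{\epsilon^2}\sum_{r=1}^dH_{n_r}
\le\sum_{r=1}^d\frac{2\log^3n_r+4}{\epsilon^2}.
\]
Moreover, $\error(\SC)\le 2d\,(1+\log(n/d))/\epsilon^2$, while
$\error(\SN)=2n/\epsilon^2$.
\end{theorem}

This contains every assertion of Theorem~2 of~\cite{hay}. With $\sigma^2$ in
place of $2/\epsilon^2$, the proof applies to any i.i.d.\ noise of mean zero and
finite variance, such as two-sided geometric or Gaussian noise.

The argument also loses nothing. The following complement, known
from~\cite{sgp}, is not needed for the theorem.

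\begin{proposition}\label{prop:tight}
Propositions~\ref{prop:split} and~\ref{prop:noise} hold with equality. The first
inequality of Theorem~\ref{thm:main} is an equality when $d=1$. For any fixed
run lengths and $\epsilon$, it becomes an equality in the limit as all gaps
between distinct values of $s$ tend to infinity.
\end{proposition}

\section{Related Work}\label{sec:related}

In statistics, $\bar s$ is called the isotonic regression of $\tilde s$.
Guntuboyina and Sen~\cite{survey} survey its risk bounds. We discuss the work
that bears on our proof.

Zhang~\cite{zhang} proved risk bounds for noise of finite variance before the
privacy application arose. Building on his ideas, Chatterjee et
al.~\cite{cgs} bound the error by $16\sigma^2d\,(1+\log(n/d))$, using the
min-max formula for $\bar s$ and Doob's maximal inequality. For Gaussian noise,
$\E\,G(x)/\sigma^2$ is the statistical dimension of the cone of sorted vectors,
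which Amelunxen et al.~\cite{almt} evaluate as $H_m$ using reflection groups.
Soloff et al.~\cite{sgp}, the work closest to ours, remove the Gaussian
assumption by means of a theorem of Sparre Andersen, and obtain the sharp bound
that we reprove. Appendix~\ref{app:compare} compares the proofs.

Several of our ingredients are borrowed. Proposition~\ref{prop:runs} is the
tangent cone bound of Oymak and Hassibi~\cite{oh} and Bellec~\cite{bellec}, and
we give the usual proof. Proposition~\ref{prop:split}(i) reflects the fact that
the best non-negative sorted fit is the positive part of the best sorted fit
(see N\'emeth and N\'emeth~\cite{nemeth}). Invariance under adding a constant is
also used in~\cite{hay}.

The model for our induction is the classical proof of the Hunt--Dyson formula
\[
\E\max(0,T_1,\dots,T_m)=\sum_{k=1}^m\frac{\E\max(0,T_k)}{k}
\]
for a random walk $T_k$, which goes back to Dyson (see Kac~\cite{kac} and
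Chung~\cite{chung}). There one removes the first step of the walk if $T_m>0$ and
the last step otherwise. We center the steps so that both removals are available
at once, and apply one to each sign of the fit. We do not use the formula
itself.

Recent work pursues other refinements. Shang~\cite{shang} determines the error
up to constant factors for every sorted signal under Gaussian noise, and
Baraud~\cite{baraud} gives $L_1$ bounds for heavy-tailed and heteroscedastic
noise.

\section{Conclusions}

The accuracy of constrained inference on sorted counts follows from a symmetry:
centered noise keeps its expected gain when one entry is deleted. The $m$th
count of a run then costs only $\sigma^2/m$, the variance of the mean that was
subtracted. Summing these costs proves the theorem of Hay et al.\ with the best
possible dependence on the run lengths.

\appendix

\section{Notational Conventions}\label{app:notation}

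\begin{center}
\begin{tabular}{ll}
$s,\ \tilde s,\ \bar s$ & True, noisy and inferred counts\\
$z$ & The noise $\tilde s-s$\\
$x^{(r)}$ & Restriction of $x$ to the $r$th run of $s$, of length $n_r$\\
$g(x,u)$ & $\|x\|^2-\|x-u\|^2=2\,x\cdot u-\|u\|^2$\\
$G(x)$ & Maximum of $g(x,u)$ over sorted $u$\\
$G^-(x),\ G^+(x)$ & The same maximum with $u\le0$, with $u\ge0$
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We recall the statement, prove the three propositions, and then combine them.

\begin{restated}
For every $\epsilon>0$ and every sorted $s$ with run lengths $n_1,\dots,n_d$,
\[
\error(\SC)\le\frac{2}{\epsilon^2}\sum_{r=1}^dH_{n_r}
\le\sum_{r=1}^d\frac{2\log^3n_r+4}{\epsilon^2}.
\]
Moreover, $\error(\SC)\le 2d\,(1+\log(n/d))/\epsilon^2$, while
$\error(\SN)=2n/\epsilon^2$.
\end{restated}

\begin{proof}[Proof of Proposition~\ref{prop:runs}]
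Let $v=\bar s-s$. For $t\in[0,1]$ the vector $s+tv$ is sorted, so its squared
distance $\|z-tv\|^2$ from $\tilde s$ is smallest at $t=1$. The derivative there
is at most zero, which says that $\|v\|^2\le z\cdot v$. Each $v^{(r)}$ is
sorted, because $s$ is constant on a run. Hence
\[
\|v\|^2\le 2\,z\cdot v-\|v\|^2=\sum_r g(z^{(r)},v^{(r)})
\le\sum_rG(z^{(r)}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
For (i), let $a\le0$ and $b\ge0$ attain $G^-(x)$ and $G^+(x)$. Then $a+b$ is
sorted and $a\cdot b\le0$, so
\[
G(x)\ge g(x,a+b)=g(x,a)+g(x,b)-2\,a\cdot b\ge G^-(x)+G^+(x).
\]

For (ii), let $u$ be the sorted vector closest to $w$. The mean of $w-u$ is
zero, since otherwise adding it to every entry of $u$ would give a closer sorted
vector. So $u$ sums to zero, and $u[1]\le0\le u[m]$. The entrywise parts
$a=\min(u,0)$ and $b=\max(u,0)$ are sorted, have disjoint supports, and satisfy
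$a[m]=b[1]=0$. By \eqref{eq:g},
\[
G(w)=g(w,a)+g(w,b)
=g\bigl(w[1,m-1],a[1,m-1]\bigr)+g\bigl(w[2,m],b[2,m]\bigr).
\]
The last two terms are at most $G^-(w[1,m-1])$ and $G^+(w[2,m])$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
We use induction on $m$. For $m=1$ we have $G(x)=x[1]^2$, whose expectation is
$\sigma^2$. For $m\ge2$, let $\mu=\frac1m\sum_ix[i]$ and $w[i]=x[i]-\mu$. Write
$x'=x[1,m-1]$ and $w'=w[1,m-1]$. Rotating the entries of $x$ changes neither
$\mu$ nor the distribution of $x$, so $w[2,m]$ is distributed as $w'$. Parts
(ii) and (i) of Proposition~\ref{prop:split} give
\begin{equation}\label{eq:delete}
\E\,G(w)\le\E\,G^-(w')+\E\,G^+(w')\le\E\,G(w').
\end{equation}
Subtracting a constant from every entry of a vector does not change its distance
from the sorted vectors. Therefore
\[
\|x\|^2-G(x)=\|w\|^2-G(w),\qquad \|x'\|^2-G(x')=\|w'\|^2-G(w').
\]
The difference of these two identities is
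\[
G(x)-G(x')=G(w)-G(w')+x[m]^2-w[m]^2 .
\]
Taking expectations and using \eqref{eq:delete}, we obtain
\[
\E\,G(x)-\E\,G(x')\le\E\bigl(2\mu\,x[m]-\mu^2\bigr)
=\frac{2\sigma^2}{m}-\frac{\sigma^2}{m}=\frac{\sigma^2}{m}.
\]
Since $\E\,G(x')\le\sigma^2H_{m-1}$ by induction, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take expectations in Proposition~\ref{prop:runs} and apply
Proposition~\ref{prop:noise} to each $z^{(r)}$, with $\sigma^2=2/\epsilon^2$.
This is the first inequality. The other two follow from
$H_k\le1+\log k\le2+\log^3k$ and the concavity of the logarithm. Finally,
$\error(\SN)=\E\|z\|^2=2n/\epsilon^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{proof}
Splitting the best sorted fit to $x$ into its negative and positive parts gives
$G(x)\le G^-(x)+G^+(x)$. So Proposition~\ref{prop:split}(i) is an equality. A
sorted vector $a\le0$ stays sorted when a zero is appended, and a sorted vector
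$b\ge0$ stays sorted when a zero is prepended. Hence
\[
G^-(w[1,m-1])+G^+(w[2,m])\le G^-(w)+G^+(w)=G(w),
\]
and (ii) is an equality too. So is \eqref{eq:delete}, and the induction gives
$\E\,G(x)=\sigma^2H_m$.

Now let $u^{(r)}$ attain $G(z^{(r)})$, and let $u$ be the concatenation of these
vectors. Over $t\ge0$, the function $g(z^{(r)},tu^{(r)})$ is largest at $t=1$.
Thus $z^{(r)}\cdot u^{(r)}=\|u^{(r)}\|^2$, and $G(z^{(r)})=\|u^{(r)}\|^2$. Among
vectors that are sorted within each run, $s+u$ is closest to $\tilde s$.
Whenever $s+u$ is sorted as a whole, it therefore equals $\bar s$, and
Proposition~\ref{prop:runs} is an equality. This always happens when $d=1$. In
general $u$ depends only on $z$ and the run lengths, and it happens once all
gaps exceed $2\max_i|u[i]|$. The limit follows by dominated convergence, since
$\|\bar s-s\|^2\le\|z\|^2$ by Proposition~\ref{prop:runs}.
\end{proof}

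\section{Comparison with Earlier Proofs}\label{app:compare}

The table lists what each proof needs. Besides the original, it shows the two
simplest proofs we know that cover Laplace noise.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lp{1.25in}p{2.1in}l}
Proof & Description of $\bar s$ & Probabilistic input & Bound\\ \hline
Hay et al.~\cite{hay} & Min-max formula &
Bernstein-type inequality, truncation, union bound, tail integration &
$O(\sigma^2d\log^3n)$\\
Chatterjee et al.~\cite{cgs} & Min-max formula &
Reverse martingale of averages, Doob's $L_2$ maximal inequality &
$16\sigma^2d\log(en/d)$\\
Soloff et al.~\cite{sgp} & Slopes of the greatest convex minorant &
Sparre Andersen's theorem & $\sigma^2\sum_rH_{n_r}$\\
This paper & Its definition &
Invariance under rotation, variance of a mean & $\sigma^2\sum_rH_{n_r}$\\ \hline
\end{tabular}
\end{center}

The proofs in~\cite{cgs,sgp} are short once their inputs are granted, but those
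inputs do the essential work. Doob's inequality is what controls the maximum of
many dependent averages in~\cite{cgs}. In~\cite{sgp}, the law of each fitted
value is read off from Sparre Andersen's theorem, which says that the last time
a walk attains its minimum is distributed as the number of steps after which it
is non-positive. Both proofs also need a theorem describing $\bar s$. Here the
description of $\bar s$ and the fluctuation theorem are together replaced by
Proposition~\ref{prop:split}, whose proof consists of adding two sorted vectors
and cutting one at zero.

The earlier methods give additional information about individual entries of
$\bar s$, which ours does not. Theorem~\ref{thm:main} concerns the total squared
error, and for that quantity no such information is needed.

\end{document}
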